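# A Sharp Smoothness Threshold for the Convergence of Low-Dimensional Patterns under Differentiable Loss Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polyhedral penalties such as the Lasso and SLOPE produce estimates with exact zeros and ties. Hejný, Wallin and Bogdan showed that the law of this pattern converges when the loss is *stochastically Lipschitz differentiable* (SLD), and that a Lipschitz gradient implies SLD. We determine how far the Lipschitz requirement can be relaxed.

We work in fixed dimension, with a compact parameter set, a smooth nondegenerate risk, a nonsingular score covariance and moments of all orders. SLD and pattern convergence each hold for all losses whose gradient has a given concave modulus of continuity $\omega$ if and only if
$$\int_{\log n}^{n}\omega(e^{-t})\,t^{-1/2}\,dt\longrightarrow0 .$$
We also find the worst-case order of the error in the pattern probabilities. Under an asymmetry condition on the limit, one fixed loss attains it for all large $n$.

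For $\omega(t)\asymp(\log 1/t)^{-1/2}$ we construct a correctly specified, continuously differentiable log-likelihood that satisfies Pollard's stochastic differentiability condition. Its Lasso estimator has the usual limit law, yet recovers the true sign pattern with probability tending to zero.

## 1 Introduction

A non-differentiable penalty is usually chosen for the structure that it imposes on an estimate. We study
$$\hat\theta_n\in\operatorname*{argmin}_{\theta\in\Theta}\ \frac1n\sum_{i=1}^n\ell(X_i,\theta)+n^{-1/2}f(\theta),\tag{1}$$
where the $X_i$ are i.i.d. and $f(\theta)=\max_i v_i^T\theta$ is a maximum of finitely many linear forms. This covers the Lasso, the Fused Lasso and SLOPE. The set of forms attaining the maximum is the *pattern* of $\theta$.

Knight and Fu [8] found the limit law of $\sqrt n(\hat\theta_n-\theta_0)$ for the Lasso in the linear model. In that model, Bach [1] proved that sign probabilities converge at rate $n^{-1/2}$, and Hejný et al. [6] proved pattern convergence for all polyhedral penalties. Hejný, Wallin and Bogdan [5] extended pattern convergence to general losses by introducing SLD; see [4] for graphical models. Pattern recovery under stronger penalization is studied in [9, 19] for twice differentiable losses. Berry–Esseen bounds for unpenalized $M$-estimators with a Lipschitz score appear in [14].

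The paper [5] derives SLD from a Lipschitz gradient. It states, without an example, that Pollard's stochastic differentiability [11] does not suffice for pattern convergence, and it gives no rate. We ask how much smoothness of the gradient is needed, and what is lost as the smoothness decreases.

The main results are Theorem 3.2, an upper bound for every modulus of continuity, and Theorem 3.3, the corresponding lower bound. The lower bound uses narrow bumps with random signs. This device is classical in counterexamples to the central limit theorem in $C(S)$ [2, 15]. Tian and Royset [16] recently used it to disprove uniform laws of large numbers for subdifferentials of nonsmooth functions; see also [17]. Here a large fluctuation somewhere would not be enough. We need the *global* minimizer of a continuously differentiable criterion to land on an exceptional bump at all fine scales simultaneously.

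Section 2 bounds the Taylor remainder. Section 3 proves the main results. Section 4 treats growing penalties, Section 5 gives examples, and Section 6 discusses what remains open.

### 1.1 Overview of the rates

For a modulus of continuity $\omega$, put
$$w_n=\omega(n^{-1/2}),\qquad J_n(\rho)=\int_0^{\sqrt n}\omega\Big(\frac{\rho\,e^{-s^2}}{\sqrt n}\Big)ds,\qquad \varepsilon_n=w_n+J_n(w_n).\tag{2}$$
Under the assumptions below, the rescaled estimator is within $O_p(w_n)$ of its linearization, so it converges in distribution for every $\omega$. Its pattern is governed by the larger quantity $\varepsilon_n$, which need not tend to zero.

The gap arises as follows. A rough loss can move the rescaled minimizer by about $w_n$ along the pattern space. Within that window, the minimizer can select a point where the gradient across the pattern space is unusually large. The integral $J_n(w_n)$ measures how large.

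### 1.2 Model assumptions and notation

The set $\Theta\subset\mathbb R^p$ is compact and convex, and $\hat\theta_n$ is any measurable global minimizer in (1). A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$, normalized by $\omega(t)=1$ for $t\ge1$. We use freely that
$$\min(1,\lambda)\,\omega(t)\le\omega(\lambda t)\le\max(1,\lambda)\,\omega(t).$$
In particular $n^{-1/2}\le w_n\le1$.

A *model* is a loss together with a law for $X$ such that the risk $G(\theta)=\mathbb E[\ell(X,\theta)]$ is finite. It belongs to the class $\mathcal L(\omega)$ if:

- **A1)** The map $\theta\mapsto\ell(x,\theta)$ is $C^1$, and $\|\nabla\ell(x,\theta)-\nabla\ell(x,\theta')\|\le M(x)\,\omega(\|\theta-\theta'\|)$.
- **A2)** The risk has a unique minimizer $\theta_0$, interior to $\Theta$. For some positive definite $C$,
$$\nabla G(\theta)=C(\theta-\theta_0)+O\big(\|\theta-\theta_0\|\,\omega(\|\theta-\theta_0\|)\big).$$
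- **A3)** The score $\triangle(X)=\nabla\ell(X,\theta_0)$ has a nonsingular covariance $C_\triangle$. Both $\triangle(X)$ and $M(X)$ have moments of all orders.

The Lipschitz Hessian assumed in [5] implies the expansion in A2 for every $\omega$.

We write $G_n$ for the empirical risk and $\nu_n$ for the empirical process. Further, $\hat u_n=\sqrt n(\hat\theta_n-\theta_0)$, $W_n=-\nu_n\triangle$, $W\sim\mathcal N(0,C_\triangle)$ and $\langle x\rangle=1+\|x\|$. Suprema over $u$ are restricted to $\sqrt n(\Theta-\theta_0)$. Constants implied by $\lesssim$ may depend on the model and the penalty, but not on $n$.

## 2 Stochastic differentiability

Let $\tilde r(x,\theta)=\ell(x,\theta)-\ell(x,\theta_0)-(\theta-\theta_0)^T\triangle(x)$.

**Definition 2.1** ([11], [5]). The loss is *stochastically differentiable* if, whenever $\delta_n\downarrow0$,
$$\sup_{0<\|\theta-\theta_0\|\le\delta_n}\frac{|\nu_n\tilde r(\cdot,\theta)|}{\|\theta-\theta_0\|\,(1+\sqrt n\|\theta-\theta_0\|)}\overset{p}{\longrightarrow}0 .$$
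It is *SLD* if, for every $\rho$, the Lipschitz constant of $\theta\mapsto\nu_n\tilde r(\cdot,\theta)$ on $\{\|\theta-\theta_0\|\le\rho/\sqrt n\}$ is $o_p(1)$.

Split the sample into two halves whose sizes differ by at most one. Then
$$n\big(G_n(\theta_0+u/\sqrt n)-G_n(\theta_0)\big)=\tfrac12u^TCu-u^TW_n+R_n(u),\qquad R_n=R^0+R^1+R^2 .$$
For $j=1,2$, the term $R^j(u)$ is the centered sum of $\tilde r(X_i,\theta_0+u/\sqrt n)$ over half $j$. The term $R^0$ is deterministic, and A2 gives
$$\|\nabla R^0(u)\|\lesssim\|u\|\,\omega(\|u\|/\sqrt n).\tag{3}$$

**Lemma 2.2.** *Assume A1 with $M(X)\in L^m$, $m\ge2$. For $j=1,2$, uniformly in $u_0\in\sqrt n(\Theta-\theta_0)$ and $\rho>0$,*
$$\Big\|\sup_{\|u-u_0\|\le\rho}|R^j(u)-R^j(u_0)|\Big\|_{L^m}\lesssim\rho\,\omega\Big(\frac{\|u_0\|+\rho}{\sqrt n}\Big),\tag{4}$$
$$\Big\|\sup_{\|u-u_0\|\le\rho}\|\nabla R^j(u)\|\Big\|_{L^m}\lesssim\omega\Big(\frac{\|u_0\|}{\sqrt n}\Big)+J_n(\rho).\tag{5}$$

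The proof, by chaining, is in Appendix A.1.

**Lemma 2.3.** *Let $A_n=\int_{\log n}^n\omega(e^{-t})t^{-1/2}dt$. Then $\varepsilon_n\to0$ if and only if $A_n\to0$. Moreover, for $\rho\ge1$,*
$$J_n(\rho)\le\sqrt2\,\varepsilon_n+\sqrt{2\log\rho}+\rho\,w_n\sqrt{2\log(1/w_n)}.\tag{6}$$

*Proof.* We have $\varepsilon_n\ge J_n(n^{-1/2})=\frac12\int_0^n\omega(e^{-t}/n)t^{-1/2}dt\ge A_n/2$. Conversely, splitting $J_n(w_n)$ at $s=\sqrt{\log n}$ gives $\varepsilon_n\le w_n(1+\sqrt{\log n})+A_n/2$. Integrating only over $[\frac14\log n,\frac12\log n]$ shows that $w_n\sqrt{\log n}\lesssim A_{\lfloor n^{1/4}\rfloor}$ for large $n$. This proves the equivalence.

For (6), split the integral at $s^2=2\log(\rho/w_n)$. Below this point the integrand is at most $\min(1,\rho w_n)$. Above it, $\rho e^{-s^2}\le w_ne^{-s^2/2}$. ∎

## 3 Asymptotic distribution of patterns

### 3.1 Pattern convergence

Following [5, 6], define the pattern, the limiting pattern and the pattern space by
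$$I(\theta)=\operatorname*{argmax}_i v_i^T\theta,\qquad I_{\theta_0}(u)=\operatorname*{argmax}_{i\in I(\theta_0)}v_i^Tu,\qquad U=\{u:I_{\theta_0}(u)=I(\theta_0)\}.$$
The directional derivative is $f'(\theta_0;u)=\max_{i\in I(\theta_0)}v_i^Tu$. Fix $\delta>0$ so small that for $\|\vartheta\|\le2\delta$,
$$\theta_0+\vartheta\in\Theta,\qquad f(\theta_0+\vartheta)=f(\theta_0)+f'(\theta_0;\vartheta),\qquad I(\theta_0+\vartheta)=I_{\theta_0}(\vartheta).\tag{7}$$

Let $u^*(z)$ minimize $\frac12u^TCu-u^Tz+f'(\theta_0;u)$. By strong convexity, $u^*$ is Lipschitz. The limit in [5] is $\hat u=u^*(W)$. The probability of pattern recovery and its predicted limit are
$$q_n=\mathbb P[I(\hat\theta_n)=I(\theta_0)],\qquad q_\infty=\mathbb P[\hat u\in U].$$

Write $\Pi(u)=(I(u),I_{\theta_0}(u))$. By the optimality condition,
$$\{z:\Pi(u^*(z))=(\mathfrak p,\mathfrak q)\}=C\,\Pi^{-1}(\mathfrak p,\mathfrak q)+\operatorname{con}\{v_i:i\in\mathfrak q\}.\tag{8}$$
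These sets are convex and have polyhedral closures. Their boundaries therefore lie in a finite union $\mathcal H$ of hyperplanes. Similarly,
$$\{z:u^*(z)\in U\}=CU+\partial f(\theta_0).\tag{9}$$

**Lemma 3.1.** *Take a model in $\mathcal L(\omega)$ and replace $f$ by $\alpha f$ in (1), where $\alpha\ge1$. There is a constant $s_0$ such that $\mathbb P[\|\hat u_n\|\ge s]\lesssim1/s$, uniformly in $\alpha$ and $s\ge s_0\alpha$. If $\|\hat u_n\|\le\delta\sqrt n$, then*
$$\hat u_n=\alpha\,u^*\big(\alpha^{-1}(W_n-\nabla R_n(\hat u_n))\big).\tag{10}$$

*Proof.* By A2 and compactness, $G(\theta)-G(\theta_0)\ge c\|\theta-\theta_0\|^2$ on $\Theta$. Suppose that $s\le\|\hat u_n\|<2s$, with $s\ge s_0\alpha$ and $s_0$ large. Since $f$ is Lipschitz, comparison with $\theta_0$ gives
$$\sup_{\|u\|\le2s}|R^1(u)+R^2(u)-u^TW_n|\ge cs^2/2 .$$
By (4) this has probability $\lesssim1/s$. Sum over $s,2s,4s,\dots$ to get the first claim. Identity (10) is the first-order condition at $\hat u_n$, in view of (7). ∎

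### 3.2 Main results

**Theorem 3.2.** *For every polyhedral penalty and every model in $\mathcal L(\omega)$, we have $\hat u_n=u^*(W_n)+O_p(w_n)$. In particular, $\hat u_n$ converges in distribution to $\hat u$. For every pattern $\mathfrak p$,*
$$\big|\mathbb P[I(\hat\theta_n)=\mathfrak p]-\mathbb P[I_{\theta_0}(\hat u)=\mathfrak p]\big|+\big|\mathbb P[I(\hat u_n)=\mathfrak p]-\mathbb P[I(\hat u)=\mathfrak p]\big|\lesssim\varepsilon_n .$$

The matching rate uses the asymmetry condition
$$\bar w:=\mathbb E\big[W\,\mathbf 1\{\hat u\in U\}\big]\ne0,\tag{11}$$
which is examined in Section 5.2. Parts (a) and (b) below do not need it.

**Theorem 3.3.** *Let $\omega$ be a modulus and $C$ a positive definite matrix. Let $f$ and $\theta_0$ satisfy $\{0\}\ne U\ne\mathbb R^p$. There are two models in $\mathcal L(\omega)$, independent of $n$, with minimizer $\theta_0$, Hessian $C$ and $C_\triangle=C$. Their losses $\ell_0$ and $\ell_1$ are stochastically differentiable. The risk of $\ell_0$ is exactly quadratic, and $\ell_1$ is a correctly specified negative log-likelihood. Moreover:*

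*(a) If $\varepsilon_n\not\to0$, then both losses violate SLD and have $\liminf q_n<q_\infty$.*

*(b) If $\varepsilon_n\to\infty$, then $q_n\to0$ for both losses.*

*(c) If (11) holds, there is $c>0$ such that, for $\ell_0$ and all large $n$,*
$$q_n\le q_\infty-c\min(1,\varepsilon_n).$$
*For $\ell_1$ the same holds with an additional term $O(w_n)$.*

**Proof of Theorem 3.2.** We may assume that $n$ is large.

**Step 1:** (localization and decoupling)

Let $\gamma$ be the smallest eigenvalue of $C$ and put $\tilde u_n=u^*(W_n)$. By (3) we may decrease $\delta$ so that $\|\nabla R^0(u)\|\le\gamma\|u\|/8$ for $\|u\|\le\delta\sqrt n$. By Lemma 3.1 and Markov's inequality, the event
$$\mathcal A=\{\|\hat u_n\|\le\delta\sqrt n,\ \|\tilde u_n\|\le\delta\sqrt n/2\}$$
fails with probability $\lesssim n^{-1/2}$.

Partition $\mathbb R^p$ into cubes $Q$ of side $w_n$. Let $x$ denote the center of $Q$, and put $u_Q=u^*(x)$, so that $\|u_Q\|\lesssim\langle x\rangle$. On $\mathcal A$ only cubes with $\|u_Q\|\le\delta\sqrt n$ can contain $W_n$. Appendix A.2 shows that every event $\mathcal E$ determined by one half of the sample satisfies
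$$\mathbb P[\mathcal E,\ W_n\in Q]\lesssim w_n^p\,\langle x\rangle^{-p-5}\,\mathbb P[\mathcal E]^{1/2}.\tag{12}$$

**Step 2:** (distance to the linearized estimator)

Let $\lambda\ge\lambda_0$, where $\lambda_0$ is a large constant, and put $\rho=\lambda\langle x\rangle^2w_n$. We claim that
$$\mathbb P[\mathcal A,\ W_n\in Q,\ \|\hat u_n-\tilde u_n\|\ge\rho]\lesssim w_n^p\langle x\rangle^{-p-5}\lambda^{-4}.\tag{13}$$
On this event $\|\tilde u_n-u_Q\|\le\rho$. With $s=\|\hat u_n-\tilde u_n\|$, strong convexity and the optimality of $\hat u_n$ give
$$\gamma s^2/2\le R_n(\tilde u_n)-R_n(\hat u_n).$$
On the segment between these two points, $\|\nabla R^0\|\le\gamma s/4$. If $s\ge\|\tilde u_n\|$, this follows from the choice of $\delta$. Otherwise (3) gives $\|\nabla R^0\|\lesssim\langle x\rangle^2w_n\le s/\lambda$, which suffices.

Hence $|R^j(\hat u_n)-R^j(\tilde u_n)|\ge\gamma s^2/8$ for some $j\in\{1,2\}$. Put $\rho_i=2^i\rho$ and choose $i\geq0$ with $\rho_i\le s<2\rho_i$. Then
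$$\sup_{\|u-u_Q\|\le4\rho_i}|R^j(u)-R^j(u_Q)|\ge\gamma\rho_i^2/16 .$$
Since $\omega\le1$, we have $\omega(\rho_i/\sqrt n)\le w_n+\sqrt{\rho_iw_n}$. By (4) with $m=16$, for fixed $i$ and $j$ the last event has probability
$$\lesssim\Big(\frac{\langle x\rangle w_n+\sqrt{\rho_iw_n}}{\rho_i}\Big)^{16}\lesssim(2^i\lambda)^{-8}.$$
The union over $i$ is determined by half $j$, so (12) gives (13). Summing (13) over $Q$ with $\lambda$ fixed proves that $\hat u_n-\tilde u_n=O_p(w_n)$.

**Step 3:** (agreement of the patterns)

We may assume $\varepsilon_n\le1$. Put $d_Q=\min(1,\operatorname{dist}(Q,\mathcal H))$, and define $\lambda$ by $d_Q=\lambda^2\langle x\rangle^2\varepsilon_n$. Suppose first that $\lambda\ge\lambda_0$. Then the radius $\rho$ of Step 2 is at most $1$.

On $\mathcal A\cap\{W_n\in Q\}$, and outside the event in (13), we have $\|\hat u_n-u_Q\|\le2\rho$. Hence $\|\nabla R^0(\hat u_n)\|\le d_Q/3$, by (3) and the choice of $\lambda_0$. If $\Pi(\hat u_n)\ne\Pi(\tilde u_n)$, then (8) and (10) force $\|\nabla R_n(\hat u_n)\|\ge d_Q$. Thus, for some $j\in\{1,2\}$,
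$$\sup_{\|u-u_Q\|\le2\rho}\|\nabla R^j(u)\|\ge d_Q/3 .$$
By (5), the $L^8$ norm of this supremum is $\lesssim\lambda\langle x\rangle^2\varepsilon_n=d_Q/\lambda$. The event therefore has probability $\lesssim\lambda^{-8}$. Combining (12) and (13),
$$\mathbb P[\mathcal A,\ W_n\in Q,\ \Pi(\hat u_n)\ne\Pi(\tilde u_n)]\lesssim w_n^p\langle x\rangle^{-p-1}\min(1,\varepsilon_n^2/d_Q^2).$$
If $\lambda<\lambda_0$, the same bound follows from (12) applied to the sure event.

Since $w_n\le\varepsilon_n$, the sum over $Q$ is
$$\lesssim\int_{\mathbb R^p}\langle z\rangle^{-p-1}\,\frac{\varepsilon_n^2}{\big(\varepsilon_n+\min(1,\operatorname{dist}(z,\mathcal H))\big)^2}\,dz\lesssim\varepsilon_n .$$
For the last inequality, treat each hyperplane separately and integrate first in the directions parallel to it. Thus $\mathbb P[\Pi(\hat u_n)\ne\Pi(\tilde u_n)]\lesssim\varepsilon_n$.

**Step 4:** (normal approximation)

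For i.i.d. summands with nonsingular covariance and a finite third moment, $|\mathbb P[W_n\in D]-\mathbb P[W\in D]|\lesssim n^{-1/2}$ uniformly over convex sets $D$ [13]. Apply this to the sets (8), and recall that $I(\hat\theta_n)=I_{\theta_0}(\hat u_n)$ on $\mathcal A$. ∎

We turn to the lower bound.

**Proof of Theorem 3.3.**

**Step 1:** (choice of directions)

Replacing $\theta$ by $C^{1/2}\theta$, we may assume that $C$ is the identity. The vectors $v_i$, $i\in I(\theta_0)$, have a common orthogonal projection $v_0$ on $U$. The polytope $K=\partial f(\theta_0)-v_0$ has nonempty interior in $U^\perp$. Writing $W^\perp$ for the projection of $W$ on $U^\perp$, we get from (9) that $\{\hat u\in U\}=\{W^\perp\in K\}$. In particular $\bar w\in U^\perp$.

Choose unit vectors $e_1\in U$ and $e_2\in U^\perp$ with $e_1^Tv_0\ge0$ and $\bar w=-\|\bar w\|e_2$. Put
$$\Psi(s)=\mathbb P[W^\perp+se_2\in K].$$
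This function is positive, $1$-Lipschitz and real analytic, and it vanishes at infinity. It is log-concave, because convolution preserves log-concavity [12]. Also $\Psi(0)=q_\infty$ and $\Psi'(0)=-\|\bar w\|$. Hence $\Psi$ is strictly decreasing on $[0,\infty)$, and under (11) there is $c_1>0$ with
$$\Psi(0)-\Psi(s)\ge c_1\min(1,s),\qquad s\ge0.\tag{14}$$

**Step 2:** (the two losses)

Fix an integer $\kappa\ge8$, to be chosen in Step 6. Constants in $\lesssim$ will not depend on $\kappa$. For *levels* $k\ge1$ put $\kappa_k=4^{k-1}\kappa$ and $N_k=32^{\kappa_k}$, so that $N_{k+1}=N_k^4$. For $r\in\{\frac12,\frac14,\dots\}$ put
$$h_r=\frac{r}{\lceil1/\omega(r)\rceil},\qquad h_{r,k}=\frac{h_r}{N_k^4},\qquad a_{r,k}=\omega(h_{r,k+1})-\omega(h_{r,k+2}).$$
Then $r\omega(r)/2\le h_r\le r\omega(r)$ and $\sum_ka_{r,k}\le\omega(r)$. At each level, $[r,2r]$ is a union of *cells* of length $h_{r,k}$.

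An observation is $X=(Z,\xi)$. Here $Z$ is standard Gaussian in $\mathbb R^p$, and $\xi=(\xi_{k,j})$ is an independent array of independent symmetric signs, with $j$ ranging over the integers modulo $N_k^4$. The signs can be stored as the binary digits of one uniform variable.

Write $\vartheta=\theta-\theta_0$, $t=e_1^T\vartheta$ and $y=e_2^T\vartheta$. For $r\le|t|<2r$ let
$$b_k(t,y)=a_{r,k}h_{r,k}\,\sin^2\Big(\frac{\pi t}{h_{r,k}}\Big)\Big(1+\sin\frac y{h_{r,k}}\Big),\qquad j_k(t)=\Big\lfloor\frac{|t|}{h_{r,k}}\Big\rfloor\bmod N_k^4 .$$
Set $b_k=0$ if $t=0$ or $|t|\ge1$. With $s_+=\max(s,0)$, define
$$B=\sum_{k\ge1}\xi_{k,j_k(t)}\,b_k(t,y),\qquad\Lambda=\sum_{k\ge1}\log\cosh b_k(t,y),\qquad b_0=\int_t^{t+y}\omega(s_+)\,ds .$$
For $\iota\in\{0,1\}$ the loss is
$$\ell_\iota(X,\theta)=\tfrac12\|\vartheta\|^2-Z^T\vartheta-B+\iota\Lambda-(1-\iota)\,e_1^TZ\;b_0 .\tag{15}$$

The risk is $\frac12\|\vartheta\|^2+\iota\Lambda$. By independence $\mathbb E[e^{-\ell_1(X,\theta)}]=1$, so $e^{-\ell_1(\cdot,\theta)}$ is a family of densities that equals $1$ at $\theta_0$. Appendix A.3 shows that both models lie in $\mathcal L(\omega)$ with $\triangle=-Z$, and that
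$$\operatorname{Lip}(\nabla\Lambda)\lesssim1,\qquad\|\nabla\Lambda(t,y)\|\lesssim|t|\,\omega(|t|)/N_1 .\tag{16}$$
In particular, $W_n$ is exactly standard Gaussian.

Let $\eta_{k,j}=\nu_n\xi_{k,j}$, $\eta_k^*=\max_j|\eta_{k,j}|$ and $\Xi=\sum_kN_k^{-3}\eta_k^*$. Since $\|\eta^*_k\|_{L^2}\le N_k^2$, we have $\|\Xi\|_{L^2}\le2/N_1$. The sample mean $\bar B$ of $B$ satisfies
$$\sqrt n\,|\bar B(t,y)|\le|t|\,\omega(|t|)\,\Xi .\tag{17}$$
Therefore $|\nu_n\tilde r(\cdot,\theta)|\le\|\vartheta\|\,\omega(2\|\vartheta\|)\,(\Xi+\|W_n\|)$, and both losses are stochastically differentiable.

**Step 3:** (reduction to one dimension)

Let $\vartheta^*$ minimize $G_n(\theta_0+\vartheta)+n^{-1/2}v_0^T\vartheta$ over $\vartheta\in U$. On $U$ we have $y=0$ and $b_0=0$. The component of $\vartheta^*$ in $U\cap e_1^\perp$ is thus that of $(W_n-v_0)/\sqrt n$. Its coordinate $T=e_1^T\vartheta^*$ minimizes
$$H(t)=\tfrac12(t-\mu)^2+\iota\Lambda(t,0)-\bar B(t,0),\qquad\mu=e_1^T(W_n-v_0)/\sqrt n .$$
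We take $T$ to be the smallest minimizer. Three comparisons locate it.

- Since $\Lambda$ and $\bar B$ are even in $t$, the inequality $H(T)\le H(-T)$ gives $T\mu\ge0$. As $e_1^Tv_0\ge0$, it follows that $e_1^TW_n\,\omega(T_+)\ge0$.
- The inequality $H(T)\le H(0)$ and (17) give $\sqrt n|T|\le Y:=2\sqrt n|\mu|+2\Xi$. Here $\|Y\|_{L^2}\lesssim1$.
- The inequality $H(T)\le H(\mu)$, together with (17) and $0\le\Lambda(t,0)\le t^2\omega(|t|)^2$, gives $\sqrt n(T-\mu)=o_p(1)$.

By Chebyshev's inequality, $\mathbb P[\|\vartheta^*\|>\delta]=O(1/n)$.

Suppose that $\|\vartheta^*\|\le\delta$ and $I(\hat\theta_n)=I(\theta_0)$. Then $\hat\theta_n-\theta_0\in U$ and $f(\hat\theta_n)=f(\theta_0)+v_0^T(\hat\theta_n-\theta_0)$. By (7), $\theta_0+\vartheta^*$ is therefore also a global minimizer in (1). Its first-order condition, projected on $U^\perp$, reads
$$W_n^\perp+\Delta e_2\in K,\qquad\Delta:=\sqrt n\,\partial_y(\bar B-\iota\Lambda)(T,0)+(1-\iota)\,e_1^TW_n\,\omega(T_+).\tag{18}$$
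The variable $\Delta$ depends only on the signs and on $e_1^TW_n$, so it is independent of $W_n^\perp$. Consequently
$$q_n\le\mathbb E[\Psi(\Delta)]+O(1/n).\tag{19}$$

**Step 4:** (the minimizer selects a large bump at each level)

Put $\tau_k=\sqrt{\min(\kappa_k,n)/8}$. Call level $k$ *good* if every run of $N_k$ cyclically consecutive indices contains a $j$ with $\eta_{k,j}\ge\tau_k$. Let $k_*$ be the least $k$ such that all levels from $k$ onward are good. Appendix A.4 shows that
$$\mathbb P[k_*>k]\le2^{-k}\qquad\text{for all }k,n\ge1 .\tag{20}$$

Suppose that $r\le|T|<2r$ for some $r\in\{\frac12,\frac14,\dots\}$. By reflection we may take $T>0$ in this step. Abbreviate $a_k=a_{r,k}$ and $h_k=h_{r,k}$, and put $S_k(t)=\eta_{k,j_k(t)}\sin^2(\pi t/h_k)$. On $[r,2r]$,
$$\sqrt n\,\bar B(t,0)=\sum_ka_kh_kS_k(t),\qquad\sqrt n\,\partial_y\bar B(t,0)=\sum_ka_kS_k(t).$$
Thus a bump that lowers $H$ also increases $\Delta$.

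Fix $k$, and let $H_k=\sqrt nH+\sum_{l\ge k}a_lh_lS_l$ be the criterion with levels $l\ge k$ of $\bar B$ removed. By (16), $H_k'$ is Lipschitz on $[r,2r]$ with constant
$$\Gamma_k\lesssim\sqrt n+\sum_{l<k}a_l\eta_l^*/h_l .$$
Choose a side of $T$ on which $H_k'(T)(t-T)\le0$. Let $t\in[r,2r]$ lie on that side, with $|t-T|\le2N_kh_k$. Then $H_k(t)-H_k(T)\le2\Gamma_kN_k^2h_k^2$, so $H(T)\le H(t)$ implies
$$a_kS_k(T)\ge a_kS_k(t)-\zeta_k,\qquad\zeta_k:=2\Gamma_kN_k^2h_k+2\sum_{l>k}a_l\eta_l^*\frac{h_l}{h_k}.\tag{21}$$
Since $N_{k+1}=N_k^4$, we have
$$\sum_kN_k^2h_k\le\frac{r\omega(r)}{N_1},\qquad\sum_{k>l}\frac{N_k^2h_k}{h_l}\le\frac2{N_l^4},\qquad\sum_{k<l}\frac{h_l}{h_k}\le\frac2{N_l^3}.$$
Together with (16) these give
$$\zeta:=\sum_k\zeta_k+\sqrt n\,|\partial_y\Lambda(T,0)|\lesssim\omega(r)\Big(\frac{\sqrt n\,r}{N_1}+\Xi\Big)\le w_n(1+Y)\Big(\frac Y{N_1}+\Xi\Big).$$
Set $\zeta=0$ if $T=0$ or $|T|\ge1$. By the Cauchy–Schwarz inequality,
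$$\mathbb E[\zeta]\le c_2w_n/N_1,\tag{22}$$
with $c_2$ independent of $n$ and $\kappa$.

In (21) we can always take for $t$ an endpoint of a cell, where $S_k(t)=0$. Let $F$ be the event that $0<|T|<1$ and that $|T|$ is at distance at least $r\omega(r)$ from both $r$ and $2r$. On $F$, each side of $T$ contains $N_k$ consecutive cells within distance $2N_kh_k\le r\omega(r)$. If level $k$ is good, we can then take for $t$ a midpoint with $S_k(t)\ge\tau_k$. Summing over $k$,
$$\Delta+\zeta\ge(1-\iota)\,e_1^TW_n\,\omega(T_+)+\mathbf 1_F\sum_{k\ge k_*}a_{r,k}\tau_k .\tag{23}$$

Finally, $\mathbb P[F]\to1$. Indeed, $\sqrt n\mu$ has a fixed Gaussian law, while $\sqrt n(T-\mu)$ and $\sqrt n\,r\omega(r)$ are $o_p(1)$. Each compact subset of $(0,\infty)$ contains a number of points $\sqrt n\,2^{-i}$ that is bounded in $n$.

**Step 5:** (summing the levels)

Put $s_k=\sqrt{\log N_k^4}=\sqrt{20\kappa_k\log2}$. Then $s_{k+1}=2s_k$, $h_{r,k}=h_re^{-s_k^2}$ and $\tau_k\ge\min(s_{k+2},\sqrt n)/48$. If $s\in[s_j,s_{j+1}]$ with $j>k_*$, then
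$$\sum_{k\ge k_*}a_{r,k}\mathbf 1\{s\le s_{k+2}\}\ge\sum_{k\ge j-1}a_{r,k}=\omega(h_{r,j})\ge\omega(h_re^{-s^2}).$$
Integrate over $s_{k_*+1}\le s\le\sqrt n$. Use $h_r\ge\frac12\min(1,nr^2)\,w_n/\sqrt n$, and note that the integrand of $J_n(w_n)$ is at most $w_n$. This gives
$$\sum_{k\ge k_*}a_{r,k}\tau_k\ge\frac{\min(1,nr^2)}{96}\,\big(\varepsilon_n-(1+s_{k_*+1})w_n\big)_+ .\tag{24}$$

**Step 6:** (conclusion)

If $\varepsilon_n\to\infty$, then (20) and (22)–(24) show that
$$\lim_{c\downarrow0}\ \liminf_{n\to\infty}\ \mathbb P[\Delta\ge c\,\varepsilon_n]=1 .\tag{25}$$
With (19) this proves (b).

In general, let $E_n=F\cap\{k_*=1,\ \sqrt n\mu\ge3,\ \sqrt nT\ge2\}$. The variables $k_*$ and $\mu$ are independent. Hence $\mathbb P[E_n]\ge c_0:=\frac14\mathbb P[\sqrt n\mu\ge3]$ for large $n$, and $c_0$ depends on neither $n$ nor $\kappa$. By (23) and (24),
$$\Delta+\zeta\ge d_n\mathbf 1_{E_n},\qquad d_n:=(1-\iota)w_n+\tfrac1{96}\big(\varepsilon_n-(1+s_2)w_n\big)_+ .\tag{26}$$
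Since $\Psi$ is $1$-Lipschitz and decreases on $[0,\infty)$, (19) and (22) yield
$$q_n\le q_\infty-c_0\big(\Psi(0)-\Psi(d_n)\big)+c_2w_n/N_1+O(1/n).\tag{27}$$

If $\varepsilon_n\not\to0$, then $d_n\not\to0$, so $\liminf q_n<q_\infty$. Moreover SLD, together with (16) and $\sqrt nT=O_p(1)$, would imply $\Delta=o_p(1)$. This contradicts (26), and (a) follows.

Under (11), choose $\kappa$ so that $c_2/N_1\le c_0c_1/2$. For $\iota=0$ we have $d_n\ge w_n\ge n^{-1/2}$ and $d_n\ge\varepsilon_n/(97+s_2)$. For $\iota=1$ we have $d_n\ge\varepsilon_n/96-O(w_n)$. In both cases (14) and (27) give (c). ∎

The two theorems combine into the announced threshold.

**Corollary 3.4.** *For a modulus $\omega$, the following are equivalent.*

*(i) $\int_{\log n}^n\omega(e^{-t})\,t^{-1/2}dt\to0$.*

*(ii) In every dimension, each model satisfying A1 with $\mathbb E[M(X)^2]<\infty$ is SLD.*

*(iii) In every dimension, for each polyhedral penalty and each model in $\mathcal L(\omega)$, the pattern $I(\hat\theta_n)$ converges in distribution to $I_{\theta_0}(\hat u)$.*

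*Proof.* By Lemma 2.3, (i) means that $\varepsilon_n\to0$. In that case $J_n(1)\to0$ by (6), so $J_n(\rho)\le\max(1,\rho)J_n(1)\to0$ for each $\rho$. Now (5) gives (ii), and Theorem 3.2 gives (iii). If (i) fails, Theorem 3.3(a) refutes both. ∎

## 4 Pattern recovery

Now replace $f$ by $\alpha f$ in (1). For smooth losses, the irrepresentability condition
$$CU\cap\operatorname{ri}(\partial f(\theta_0))\ne\emptyset\tag{28}$$
makes recovery likely once $\alpha$ is large [5, 6, 9, 19]. When $\varepsilon_n$ diverges and $2\le\dim U<p$, it gives the order that $\alpha$ must reach in the worst case.

**Theorem 4.1.** *(a) Let $\alpha=\alpha_n\to\infty$ with $\alpha_n=o(\sqrt n)$ and $\varepsilon_n=o(\alpha_n)$. Then $q_n\to1$ for every model in $\mathcal L(\omega)$ that satisfies (28).*

*(b) Let $2\le\dim U<p$ and $\varepsilon_n\to\infty$. For any positive definite $C$, the models of Theorem 3.3 can be chosen with the following property. Whenever $\alpha_n=o(\varepsilon_n)$, the probability that some minimizer for some $\alpha\in[0,\alpha_n]$ has the pattern of $\theta_0$ tends to zero.*

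*Proof.* (a) By Lemma 3.1, $\|\hat u_n\|\le s_0\alpha_n$ with probability tending to one. By (3), (5) and (6), $\nabla R_n=o_p(\alpha_n)$ uniformly on that ball. Hence the argument of $u^*$ in (10) tends to zero in probability. The subspaces $CU$ and $U^\perp$ are complementary, so (28) makes $0$ an interior point of the set (9). Thus $\hat u_n\in U$ with probability tending to one, and (7) finishes the proof.

(b) Since $\dim U\ge2$, we can choose $e_1$ orthogonal to $v_0$. Then $\mu$, $T$ and $\Delta$ do not depend on $\alpha$. As $\alpha_n=o(\varepsilon_n)=o(\sqrt n)$, we have $\vartheta^*=o_p(1)$ uniformly in $\alpha\le\alpha_n$. As in (18), recovery at such an $\alpha$ requires $W_n^\perp+\Delta e_2\in\alpha K$. This forces $|\Delta|\le\|W_n\|+O(\alpha_n)$, which has vanishing probability by (25). ∎

Note that $\varepsilon_n\ge\sqrt n\,\omega(e^{-n}/n)$, and a modulus can vanish arbitrarily slowly. Hence every prescribed sequence $\alpha_n=o(\sqrt n)$ falls under (b) for some continuously differentiable log-likelihood.

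## 5 Examples

### 5.1 Hölder and logarithmic moduli

If $\omega(t)\asymp(\log1/t)^{-\beta}$ near zero, then $\varepsilon_n\asymp\int_0^{\sqrt n}(\log n+s^2)^{-\beta}ds$. This gives the following orders.

| $\omega(t)$ | $w_n$ | $\varepsilon_n$ | Worst case over $\mathcal L(\omega)$ |
|---|---|---|---|
| $t^\beta$, $0<\beta\le1$ | $n^{-\beta/2}$ | $n^{-\beta/2}$ | error of order $\varepsilon_n$ |
| $(\log1/t)^{-\beta}$, $\beta>\frac12$ | $(\log n)^{-\beta}$ | $(\log n)^{1/2-\beta}$ | error of order $\varepsilon_n$ |
| $(\log1/t)^{-1/2}$ | $(\log n)^{-1/2}$ | $\log n$ | $q_n\to0$ |
| $(\log1/t)^{-\beta}$, $0<\beta<\frac12$ | $(\log n)^{-\beta}$ | $n^{1/2-\beta}$ | $q_n\to0$ |

**Example 5.1.** The proof of SLD in [5] passes through a functional central limit theorem for the gradients. The entropy condition of Jain and Marcus [7] for such a theorem reads $\int_0^\infty\omega(e^{-t})t^{-1/2}dt<\infty$. Condition (i) of Corollary 3.4 is strictly weaker.

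To see this, let $t_1=1$ and $t_{j+1}=e^{t_j}$, and take $\omega(s)$ proportional to $\sum_jj^{-1}t_j^{-1/2}\min(1,se^{t_j})$. The $j$th term contributes order $1/j$ to the full integral, which therefore diverges. Let $j_n$ be the first index with $t_j>\log n$. The terms with $j<j_n$ contribute $O((\log n)^{-1/2})$ to $A_n$. The next two contribute $O(1/j_n)$, and the rest $O(\sqrt n\,e^{-n/2})$. Hence $A_n\to0$.

### 5.2 Penalties

**Example 5.2** (Lasso). Let $p=2$, $f=\lambda\|\cdot\|_1$ and $\theta_0=(1,0)$, and let $C$ be the identity. Then (28) holds and $q_\infty=\mathbb P[|\mathcal N(0,1)|\le\lambda]$, which exceeds $0.99$ for $\lambda=3$.

Take $\omega(t)\asymp(\log1/t)^{-1/2}$. For both losses of Theorem 3.3, $\hat u_n$ converges in distribution to $\hat u$, but $\mathbb P[\hat\theta_{n,2}=0]\to0$. So $\operatorname{sgn}(\hat u_n)$ does not converge in distribution to $\operatorname{sgn}(\hat u)$. The loss $\ell_0$ satisfies every hypothesis of the pattern convergence theorem in [5] except SLD. Pollard's condition therefore cannot replace SLD there.

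**Example 5.3** (the asymmetry condition). For the Lasso with a nonempty proper support $S$, condition (11) holds exactly when
$$C_{S^cS}\,C_{SS}^{-1}\operatorname{sgn}(\theta_{0,S})\ne0,$$
where $C_\triangle=C$ as in Theorem 3.3. Indeed, $K$ is then symmetric about a point $z_0$, which vanishes exactly when this vector does. The function $z\mapsto\mathbb P[W^\perp+z\in K]$ on $U^\perp$ is log-concave, analytic, symmetric about $z_0$ and zero at infinity. Its only critical point is therefore $z_0$, and its gradient at $0$ is $\bar w$.

More generally, suppose that $f(\theta_0)>0$ and $U\ne\mathbb R^p$. Choose $v$ in the affine hull of $\partial f(\theta_0)$ but outside $\partial f(\theta_0)$. Since $v^T\theta_0=f(\theta_0)>0$, some positive definite $C$ satisfies $C\theta_0=v$. For this $C$ the convex set $K$ misses the origin, so (11) holds. Thus the rate in Theorem 3.2 is attained for every such penalty and signal, including SLOPE and the Fused Lasso.

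## 6 Discussion

Within the classes $\mathcal L(\omega)$, convergence of the estimator needs no condition on $\omega$, while convergence of its pattern needs exactly the condition of Corollary 3.4. SLD has the same threshold. On this scale of smoothness, the condition introduced in [5] loses nothing, and the Lipschitz gradient used there to verify it can be relaxed to a logarithmic modulus.

The lower bounds are worst-case statements about specially built losses. They do not show that SLD is necessary for an individual loss. We have not determined whether similar failures occur for regression losses of the form $\varphi(y-x^T\theta)$. The exact rate when (11) fails, and the case $\dim U=1$ of Theorem 4.1(b), are also not settled here.

## A Appendix

### A.1 Proof of Lemma 2.2

We use symmetrization and chaining [18, Sections 2.2–2.3], with the chain truncated at a finite scale as in [10].

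Suppose that $|\psi(x,u)-\psi(x,u')|\le M(x)\varpi(\|u-u'\|)$, where $\varpi$ is continuous, concave and nondecreasing with $\varpi(0)=0$. Let $\nu$ denote $n^{-1/2}$ times the centered sum over one half of the sample. We claim that
$$\Big\|\sup_{\|u-u_0\|\le\rho}|\nu(\psi(\cdot,u)-\psi(\cdot,u_0))|\Big\|_{L^m}\lesssim\|M(X)\|_{L^m}\int_0^{\sqrt n}\varpi(\rho e^{-s^2})\,ds.\tag{29}$$

Symmetrize, condition on the data, and put $\hat M^2=n^{-1}\sum_iM(X_i)^2$. An increment over distance $d$ is then sub-Gaussian with parameter $\hat M\varpi(d)$, and is bounded by $\sqrt n\hat M\varpi(d)$. For $k\ge0$ take a $\rho e^{-4^k}$-net of the index set, with log-cardinality $\lesssim4^k$. Let $k_1$ be the least $k$ with $2^k\ge\sqrt n$. Link each $u$ successively to the nets $k_1,k_1-1,\dots,0$, and then to $u_0$. The conditional $L^m$ norm of the supremum is
$$\lesssim\hat M\Big(\varpi(\rho)+\sum_{k=1}^{k_1}2^k\varpi(\rho e^{-4^{k-1}})+\sqrt n\,\varpi(\rho e^{-n})\Big).$$
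Each of the three terms is at most a constant times the integral in (29). For the first, use $\varpi(\rho)\le e\,\varpi(\rho/e)$ and integrate over $[0,1]$. For the second, integrate over the intervals $[2^{k-2},2^{k-1}]$. For the third, use monotonicity. Since $\|\hat M\|_{L^m}\le\|M(X)\|_{L^m}$, (29) follows.

For (4), take $\psi(x,u)=\sqrt n\,\tilde r(x,\theta_0+u/\sqrt n)$ and $\varpi(t)=t\,\omega((\|u_0\|+\rho)/\sqrt n)$. For (5), apply (29) to the coordinates of $\nabla_u\psi$ with $\varpi(t)=\omega(t/\sqrt n)$, and bound $\nabla R^j(u_0)$ by the Marcinkiewicz–Zygmund inequality. ∎

### A.2 Proof of the decoupling bound (12)

We use Esseen's concentration bound [3, Section 6]. If i.i.d. vectors in $\mathbb R^p$ are not supported on an affine hyperplane, then the sum of $n$ of them lies in a unit cube with probability $O(n^{-p/2})$, uniformly in the cube.

Write $W_n=W^1+W^2$ according to the two halves, and split $W^2$ again into two independent, nearly equal parts. Since $\sqrt nw_n\ge1$, each part lies in any given cube of side $w_n$ with probability $\lesssim w_n^p$. Let $Q'$ be such a cube, with center $z$ and $\|z\|\ge2\sqrt p$. If $W^2\in Q'$, then one of the parts has norm at least $\|z\|/4$. Conditioning on that part and using its moments gives
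$$\mathbb P[W^2\in Q']\lesssim w_n^p\langle z\rangle^{-p-5}.$$
For $\|z\|<2\sqrt p$ this bound is immediate.

If $\mathcal E$ is determined by the first half, then
$$\mathbb P[\mathcal E,\ W_n\in Q]\lesssim w_n^p\,\mathbb E\big[\mathbf 1_{\mathcal E}\langle x-W^1\rangle^{-p-5}\big]\le w_n^p\langle x\rangle^{-p-5}\,\mathbb E\big[\mathbf 1_{\mathcal E}\langle W^1\rangle^{p+5}\big].$$
The Cauchy–Schwarz inequality and A3 give (12). The other half is symmetric. ∎

### A.3 Smoothness of the losses (15)

Consider the level-$k$ term of $B$ on the block $r\le|t|<2r$, extended by zero. This function and its gradient vanish on the boundaries of the cells. It is therefore $C^1$ on $\mathbb R^2$. Its gradient has norm $\lesssim a_{r,k}$ and Lipschitz constant $\lesssim a_{r,k}/h_{r,k}$.

For $d>0$, use $a_{r,k}\le\omega(h_{r,k+1})$ and the fact that $\omega(t)/t$ is nonincreasing:
$$\sum_ka_{r,k}\min\Big(1,\frac d{h_{r,k}}\Big)\le\sum_{k:\,h_{r,k+1}\le d}a_{r,k}+\omega(d)\sum_{k:\,h_{r,k+1}>d}\frac{h_{r,k+1}}{h_{r,k}}\le2\omega(d).$$
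So the sum over one block has a gradient with modulus $\lesssim\omega$ and norm $\lesssim\omega(r)$. The blocks are disjoint and $\omega(r)\to0$, so their sum converges in $C^1$. Any two points meet at most two blocks. Hence $\nabla B$ has modulus $\lesssim\omega$, uniformly in $\xi$, and vanishes at the origin.

On each cell, $\log\cosh b_k$ has gradient of norm $\lesssim a_{r,k}^2h_{r,k}$ and Hessian of norm $\lesssim a_{r,k}^2$. Summing in the same way gives (16).

Finally, $\partial_yb_0=\omega((t+y)_+)$ and $\partial_tb_0=\omega((t+y)_+)-\omega(t_+)$. Both have modulus $\lesssim\omega$ and vanish at the origin.

Thus A1 holds on the compact set $\Theta$ with $M(X)\lesssim1+\|Z\|$, and A3 holds with $\triangle=-Z$. Condition A2 follows from (16) and $\Lambda\ge0$. ∎

### A.4 Proof of the bound (20)

By the Paley–Zygmund inequality and symmetry, a sum of $m$ independent symmetric signs is at least $\sqrt m/2$ with probability at least $3/32>1/16$. Divide the $n$ observations into $g=\min(\kappa_k,n)$ groups, each of size at least $n/(2g)$. Applying this bound to each group gives $\mathbb P[\eta_{k,j}\ge\tau_k]\ge16^{-\kappa_k}$.

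The $\eta_{k,j}$ are independent, and level $k$ has $N_k^4$ runs. It therefore fails to be good with probability at most
$$N_k^4\,(1-16^{-\kappa_k})^{N_k}\le2^{20\kappa_k}\exp(-2^{\kappa_k})\le e^{-\kappa_k},$$
where we used $\kappa_k\ge8$. Summing over the levels from $k$ onward gives (20). ∎
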